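# Universal References in the Resource Theory of Asymmetry: The Optimal Overhead in Quantum Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of energetic coherence is counted in units of a reference state. Yamaguchi and Tajima determined this cost beyond the i.i.d. regime using coherence bits and Poisson states. We determine how much any other reference can gain in the worst case. Consider Hamiltonians with integer spectrum, a bound $F\ge1$, and a trace-distance error $\epsilon\to0$. We prove that the least quantum Fisher information (QFI) of a state that is covariantly convertible to every state of QFI at most $F$ is asymptotically $(3/4\pi^2)^{1/3}F\epsilon^{-2/3}$. Poisson states need $F/(8\epsilon^2\ln(1/\epsilon))$, which gives the sharp upper bound on the smooth max-QFI in terms of the QFI. It follows that no reference of finite QFI rate gives a finite cost to all sequences of finite QFI rate. At zero error we construct an explicit universal state on a rotor. No such state exists for a Hamiltonian bounded below, or for a compact connected Lie group of dimension at least two. For pure states with $d$ commuting charges, the optimal overhead has order $\epsilon^{-1}/\sqrt{\ln(1/\epsilon)}$ for $d=2$ and $\epsilon^{-1}$ for $d\ge3$.

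---

***Introduction.***— Under time-translation symmetry, a superposition of energy eigenstates can be made only from another such superposition. A laboratory therefore keeps a coherent reference, such as a laser pulse, and converts it into whatever state a task requires. The resource theory of asymmetry (RTA) describes these conversions [2]. For independent and identically distributed (i.i.d.) pure states of equal period, the conversion rate is the ratio of the quantum Fisher informations (QFIs) [2,3]. The choice of reference is then only a choice of units. The i.i.d. theory now covers compact Lie groups, where a standard reference for pure states is available [4], and mixed states [5].

Yamaguchi and Tajima [1] went beyond the i.i.d. regime. They introduced a max-QFI, built on states with Poisson energy distributions, and proved that its smoothed rate is the cost of an arbitrary sequence in coherence bits. The QFI bounds the max-QFI from below [1], and a smoothed version of this bound holds for the cost [6]. These results concern one fixed reference. They leave open how large the cost can be at a given QFI, and whether a better reference would bring it down to the QFI.

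The obstacle is the form of the convertibility relation. In entanglement theory, the lattice structure of majorization supplies an optimal common resource for any set of pure targets of bounded dimension [7,8]. Golden states [9,10] play a related role in other theories, again at fixed dimension. In RTA, the asymmetric majorization of Ref. [1] requires the energy distribution of each target to be a convolution factor of that of the reference. A bound on the QFI leaves the dimension and the energy range unrestricted. The best earlier guarantee we know comes from estimating the time and then preparing the target [11,12]. Its infidelity is of the order of the ratio of the two QFIs, which gives an overhead $O(\epsilon^{-2})$ at trace distance $\epsilon$.

In this Letter we find the optimal overhead for integer spectra and small error. First, we show that it grows as $\epsilon^{-2/3}$ and compute the leading constant, allowing mixed references and mixed targets. Second, we compute the overhead of Poisson states, which is almost the cube of the optimal one. Third, we treat zero error, where $U(1)$ turns out to be exceptional. Finally, for pure states, we find how the exponent depends on the number of conserved charges.

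***Resource theory of asymmetry (RTA).***— A system is a separable Hilbert space with a Hamiltonian $H$ whose spectrum lies in $\mathbb Z$. Degeneracy is allowed. Examples are the oscillator of Ref. [1], with levels $n\ge0$, and the rotor, with levels $n\in\mathbb Z$. The energy distribution of a state is $p_\rho(n)=\mathrm{Tr}(\Pi_n\rho)$, where $\Pi_n$ projects on energy $n$.

A channel between two systems is covariant if it intertwines their time evolutions. We write $\omega\succ_\epsilon\rho$ if a covariant channel $\mathcal E$ satisfies $\frac12\|\mathcal E(\omega)-\rho\|_1\le\epsilon$, and we drop the subscript when $\epsilon=0$. For sequences, $\succ$ means conversion with error tending to zero.

The QFI is $\mathcal F(\rho)=\liminf_{t\to0}8t^{-2}(1-\|\sqrt\rho\,e^{-iHt}\sqrt\rho\|_1)$. We use three standard facts.

- It does not increase under covariant channels.
- For a pure state it is four times the energy variance.
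- In finite dimension, every state has a pure-state decomposition $\rho=\sum_iq_i\phi_i$ with $\sum_iq_i\mathcal F(\phi_i)=\mathcal F(\rho)$ [13,14].

Any state can be *truncated*: project on a finite-dimensional $H$-invariant subspace, and output an energy eigenstate on failure. This is covariant and can be done with arbitrarily small error.

Let $\chi_\lambda$ be the oscillator state with amplitudes $\sqrt{\mathrm P_\lambda(n)}$, where $\mathrm P_\lambda$ is the Poisson distribution. By Theorem 4 and Lemma 5 of Ref. [1], the smooth max-QFI has the operational form
$$\mathcal F^\epsilon_{\max}(\rho)=\inf\{4\lambda\mid\chi_\lambda\succ_\epsilon\rho\}.\tag{1}$$
A coherence bit is the state $(|0\rangle+|1\rangle)/\sqrt2$, whose QFI is 1.

***Main results.***— Call a state $\omega$ *$(F,\epsilon)$-universal* if $\omega\succ_\epsilon\rho$ for every state $\rho$, of any system, with $\mathcal F(\rho)\le F$. The channel may depend on $\rho$. Define
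$$\mathcal U^\epsilon(F)=\inf\{\mathcal F(\omega)\mid\omega\text{ is }(F,\epsilon)\text{-universal}\}.$$
Throughout, $F\ge1$. Asymptotic notation in $\epsilon$ refers to $\epsilon\to0$ and is uniform in $F$. Our main theorem is the following.

**Theorem 1.** *It holds that*
$$\mathcal U^\epsilon(F)=(1+o(1))\Big(\frac{3}{4\pi^2\epsilon^2}\Big)^{1/3}F.\tag{2}$$
*The upper bound is achieved by pure oscillator states. The lower bound holds even if only pure two-level targets are required.*

Now let a sequence $\{\omega_n\}$ replace $n$ coherence bits as the reference. Call $\{\rho_m\}$ *affordable* if $\{\omega_{jm}\}_m\succ\{\rho_m\}_m$ for some positive integer $j$. For coherence bits, this says that the coherence cost of Ref. [1] is finite.

**Corollary 2.** *If $\mathcal F(\omega_n)=O(n)$, some sequence of pure states with $\mathcal F(\psi_m)\le m$ is not affordable. If $b_n/n\to\infty$, there is a reference with $\mathcal F(\omega_n)\le b_n$ for large $n$ that makes every sequence with $\mathcal F(\rho_m)=O(m)$ affordable.*

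The next theorem locates the reference of Ref. [1] on the same scale. It reverses the inequality $\mathcal F_{\max}\ge\mathcal F$ after smoothing, as the substate theorem does for relative entropies [15].

**Theorem 3.** *It holds that*
$$\sup_{\mathcal F(\rho)\le F}\mathcal F^\epsilon_{\max}(\rho)=(1+o(1))\frac{F}{8\epsilon^2\ln(1/\epsilon)}.\tag{3}$$
*The lower bound is achieved by a pure two-level state, whose preparation also needs at least this many coherence bits.*

Exact universality requires infinite QFI by Theorem 1. It is nevertheless possible with a normalizable state.

**Theorem 4.** *(i) Let $L=2\sqrt F$. The pure rotor state $\Omega$ with energy distribution*
$$p_\Omega(n)=\frac{L}{\pi\sinh1}\,\frac{\cosh1-\cos(n/L)}{L^2+n^2}\tag{4}$$
*is $(F,0)$-universal.*

*(ii) For every $(F,0)$-universal state $\omega$ there is $c>0$ with $p_\omega(n)\ge c/n^2$ for all large $|n|$. In particular, its Hamiltonian is not bounded below.*

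*(iii) Let $G$ be a compact connected Lie group with $\dim G\ge2$, and sum the QFI over a basis of generators. No state is exactly convertible by $G$-covariant channels to all pure states of QFI at most $F$.*

Finally, consider $d$ commuting charges with joint spectrum in $\mathbb Z^d$. Channels must be covariant for all of them, and variances and QFIs are summed over the charges. Define $\mathcal U_d^\epsilon(F)$ as above, with pure references and pure targets.

**Theorem 5.** *It holds that*
$$\mathcal U_2^\epsilon(F)=(1+o(1))\Big(\frac{2}{3\epsilon^2\ln(1/\epsilon)}\Big)^{1/2}F,\qquad \mathcal U_d^\epsilon(F)=\Theta(F/\epsilon)\quad(d\ge3),\tag{5}$$
*with constants depending only on $d$.*

The corresponding overhead in entanglement entropy is only $O(\ln(1/\epsilon))$ for pure states (Proposition 11). The analogy between the two theories developed in Ref. [1] therefore does not extend to the price of a universal reference.

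***One-shot convertibility from a common reference.***— We work on $\mathbb Z^d$ and put
$$s=\sqrt F/2,\qquad R=s/\epsilon,\qquad \ell=\ln(1/\epsilon),\qquad V=(s+d)^2.$$
We fix $\gamma\in(0,1/2)$, which is sent to zero last. Positive constants $c,C$ may depend on $d$ and $\gamma$. For a distribution $\mu$, write $|\sqrt\mu\rangle=\sum_n\sqrt{\mu(n)}|n\rangle$.

Suppose that Kraus operators $M_i$ each shift the energy by a definite amount and that $\sum_iM_i^\dagger M_i\le1$. They give a covariant channel if an energy eigenstate is output with the remaining probability. In particular, as in Ref. [2],
$$\mu(n)=\sum_iq_i\,p_{\phi_i}(n+k_i)\ \Longrightarrow\ |\sqrt\mu\rangle\succ\sum_iq_i\phi_i\tag{6}$$
for any countable pure-state ensemble and any $k_i\in\mathbb Z^d$. Indeed, take $M_i=\sum_{n:\mu(n)>0}\sqrt{q_i/\mu(n)}\,\Pi_{n+k_i}|\phi_i\rangle\langle n|$.

Apply this to a pure target or, for $d=1$, to the optimal decomposition of a truncated target. Choose $k_i$ to be a lattice point nearest to the mean of $\phi_i$. We see that for upper bounds with $\epsilon>0$, it suffices to prepare all $|\sqrt\nu\rangle$ with
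$$\sum_x\nu(x)(|x|-d)_+^2\le s^2.\tag{7}$$
Such a distribution also satisfies $\sum_x\nu(x)|x|^2\le V$.

For lower bounds we use $|\phi_x\rangle=\sqrt{1-\alpha}|0\rangle+\sqrt\alpha|x\rangle$, where $|x|\ge2s$, $\alpha\le1/2$ and $\alpha(1-\alpha)|x|^2=s^2$. Its QFI is $F$. Any state $\rho$ within distance $\epsilon$ of $\phi_x$ has
$$|\rho_{x0}|\ge s/|x|-\epsilon,\qquad\rho_{xx}\le\alpha+\epsilon.\tag{8}$$

The following lemmas, and the two in the next section, are proved in the Supplemental Material. The first refines the monotonicity of modes of asymmetry [16] by using the population of the output.

**Lemma 6.** *Let $\xi$ be pure, $a=\sqrt{p_\xi}$, and $\rho=\mathcal E(\xi)$ with $\mathcal E$ covariant. For every $K\subset\mathbb Z^d$,*
$$|\rho_{x0}|\le\sum_{k\in K}a(k)a(k+x)+\sqrt{\rho_{xx}\,p_\xi(K^c)}.$$

The second allots a separate part of the reference to each level of the target. The energy-shift protocol of Åberg [17] is the case $g_x(k)=\mu(k+x)$.

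**Lemma 7.** *Let $u\ge0$ be a unit vector in $\ell^2(\mathbb Z^d)$, let $g_x\ge0$, and let $\theta(x),\eta\in[0,1]$. Suppose that for all $n$ and $x$,*
$$\sum_{x'}\nu(x')g_{x'}(n-x')\le\mu(n),\qquad\sum_ku(k)\sqrt{g_x(k)}\ge(1-\eta)\theta(x).$$
*Then $|\sqrt\mu\rangle$ is convertible to $|\sqrt\nu\rangle$ with error at most*
$$\Big(\sum_x\nu(x)(1-\theta(x))^2\Big)^{1/2}+\nu(\theta<1)+2\eta.$$

***Proof of Theorem 1.***— The exponent has a simple origin. To prepare $\phi_x$ from a reference of width $L$, one needs weight of order $s^2/(Lx^2)$ at distance $x$ from its center, for all $x$ up to $R$. The variance is then of order $L^2+s^2R/L$, which is smallest at $L\asymp s\epsilon^{-1/3}$. We now prove both directions, keeping $d$ general where Theorem 5 needs it.

*Lower bound.* Let $X=\{x:\gamma R\le|x|\le R\}$ and $\|\Gamma\|_X^2=\sum_{x\in X}|x|^2\Gamma(x)^2$. Consider a pure state $\xi$ with $a=\sqrt{p_\xi}$, mean $z$ and variance $W$. Put
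$$K=\{k:|k-z|\le\gamma^2R\},\quad\Gamma_\xi(x)=\sum_{k\in K}a(k)a(k+x),\quad\sigma^2=\sum_{k\in K}|k-z|^2a(k)^2.$$
For $k\in K$ and $x\in X$ we have $|k+x-z|\ge(1-\gamma)|x|>\gamma^2R$. Hence $(1-\gamma)^2\|a(k+\cdot)\|_X^2\le W-\sigma^2$. The triangle and Cauchy–Schwarz inequalities give, for every $\tau>0$,
$$(1-\gamma)^2\|\Gamma_\xi\|_X^2\le(W-\sigma^2)\Big(\sum_{k\in K}a(k)\Big)^2\le(W-\sigma^2)\sum_{k\in K}\frac{\tau^2+\sigma^2}{\tau^2+|k-z|^2}.\tag{9}$$
The last step is the usual proof of Carlson's inequality [18].

For $d=1$ we have $\sum_k(\tau^2+(k-z)^2)^{-1}\le\pi/\tau+1/\tau^2$. Taking $\tau=\sigma$ gives $(\sum_Ka)^2\le2\pi\sigma+2$, which is also true when $\sigma=0$. Maximizing over $\sigma$,
$$(1-\gamma)\|\Gamma_\xi\|_X\le\Big(\frac{4\pi}{3\sqrt3}\Big)^{1/2}W^{3/4}+\sqrt{2W}.\tag{10}$$

Now let $\omega\succ_\epsilon\phi_x$ for all $x\in X$, with $\mathcal F(\omega)=4W$. We may assume $W\le s^2\epsilon^{-2/3}$. After truncation, $\omega=\sum_iq_i\xi_i$ with average variance $W$. Put $\Gamma=\sum_iq_i\Gamma_{\xi_i}$. The right side of Eq. (10) is concave in $W$, so Eq. (10) holds for $\Gamma$.

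On $X$ we have $\alpha\le2\epsilon^2/\gamma^2\le\epsilon$ for small $\epsilon$. Average Lemma 6 over $i$, use the Chebyshev and Cauchy–Schwarz inequalities, and insert Eq. (8). This yields
$$|x|\Gamma(x)\ge s\Big(1-\frac{|x|}R-\zeta\Big)\quad(x\in X),\qquad\zeta=\frac{\sqrt{2\epsilon W}}{\gamma^2s}.\tag{11}$$
Here $\zeta=O(\epsilon^{1/6})$, so $\|\Gamma\|_X^2\ge[\frac23(1-\gamma)^3-o(1)]s^3/\epsilon$. The term $\sqrt{2W}$ in Eq. (10) is $o(\sqrt{s^3/\epsilon})$. Therefore
$$W^{3/2}\ge\big[(1-\gamma)^5-o(1)\big]\frac{\sqrt3\,s^3}{2\pi\epsilon},$$
which is the lower bound in Eq. (2).

*Upper bound.* For $0<L\le S\le\infty$, define
$$E(y)=(1+|y|^2/L^2)^{-1}(1+|y|^2/S^2)^{-2},\qquad y\in\mathbb R^d.$$
Let $\mathcal B$ be the Banach space of real continuous functions $g$ with $\|g\|_E=\sup|g|/E<\infty$ and with Fourier transform supported in $|t|\le1/L$. We need two key lemmas.

**Lemma 8.** *There is a constant $C_0$ with the following property. Let $P$ be a probability measure on $\{|x|\le2S\}$ with mean zero, and suppose that $\kappa=C_0L^{-2}\int|x|^2dP<1$. Then every $g\in\mathcal B$ equals $P*w$ for some $w\in\mathcal B$ with*
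$$\|w-g\|_E\le\frac\kappa{1-\kappa}\|g\|_E.$$
*For $d=1$ and $S=\infty$ one can take $C_0=5/2$. Moreover, $\mathcal B$ contains a function $\tilde E$ with $E\le\tilde E\le CE$.*

Deconvolution with control of positivity appears in Refs. [19,20]. What we need here is uniformity over all $P$ of bounded variance.

**Lemma 9.** *Let $d\in\{1,2\}$, $S=R/\ell^2$ and $T=R/\ell^3$. Put*
$$\begin{aligned}\sigma&=s(6\pi\epsilon)^{-1/3},&I^2&=(1-\gamma)2\pi\sigma&&(d=1),\\ \sigma^2&=s^2/(\epsilon\sqrt{6\ell}),&I^2&=(1-\gamma)\pi\sigma^2\ell&&(d=2).\end{aligned}$$
*For small $\epsilon$ there are $L\asymp\sigma\ell^{-(d-1)/2}$ and a real function $f$ with $f^2\in\mathcal B$ and $\|f^2\|_E\le CL^{-d}$, such that*
$$\sum_nf(n)^2=1,\qquad\sum_n|n|^2f(n)^2=(1+o(1))\sigma^2,\qquad\sum_{|k|\le T}|f(k+z)|\ge I\quad(|z|^2\le V).$$

With these parameters, $s\ll L\ll T\ll S\ll R$. For a constant $C_1$ chosen below, define
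$$\mu_0=f^2+C_1s^2L^{-2-d}\tilde E,\qquad Z_0=\sum_n\mu_0(n),$$
$$h(n)=\frac{Z_0^2s^2}{I^2}\Big(\frac1{|n|-T-d}-\frac1R\Big)_+^2\ \text{ for }|n|>S-T,\qquad h(n)=0\text{ otherwise}.$$
The reference is $|\sqrt\mu\rangle$, where $\mu=(\mu_0+h)/Z$ and $Z=Z_0+\sum_nh(n)$. It does not depend on the target.

We first estimate its size. We have $\sum_nE(n)\le CL^d\ell$ and $\sum_n|n|^2E(n)\le CL^2S^d$. Hence $Z_0=1+o(1)$, and the $\tilde E$ term has second moment $O(s^2S^d/L^d)=o(\sigma^2)$. Next,
$$\sum_nh(n)\le\frac{Cs^2}{I^2}\sum_{S/2<|n|<2R}|n|^{-2}.$$
This is $O(\epsilon^{4/3}\ell^2)$ for $d=1$ and $O(\epsilon\ell^{-1/2}\ln\ell)$ for $d=2$. In both cases $Z_0/Z=1-o(\epsilon)$. A Riemann sum for the second moment of $h$ gives
$$\sum_n|n|^2\mu(n)=(1+o(1))\Big[\sigma^2+\frac{s^2R^d}{I^2}\int_{|y|\le1}(1-|y|)^2dy\Big].\tag{12}$$

Now let $\nu$ satisfy Eq. (7). Obtain $\nu'$ by moving the mass of $\nu$ on $|x|>S$ to the origin. Its mean $z$ has $|z|^2\le V$, and its variance is at most $V$. Apply Lemma 8 to $\mu_0$ and the centered version of $\nu'$, and call the solution $w_0$.

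Since $s/L\to0$, we have $\|\mu_0\|_E\le CL^{-d}$ for small $\epsilon$, with $C$ independent of $C_1$. Thus $|w_0-\mu_0|\le C's^2L^{-2-d}E$ with $C'$ independent of $C_1$. Choosing $C_1=C'$ gives $w_0\ge f^2$. The sequence $w(k)=w_0(k+z)$ therefore satisfies, on the lattice,
$$w\ge0,\qquad\nu'*w=\mu_0,\qquad\sum_kw(k)=Z_0,\qquad\sum_{|k|\le T}\sqrt{w(k)}\ge I.$$

We apply Lemma 7 with $u=\sqrt{w/Z_0}$ and
$$\begin{aligned}\theta(x)&=1,&g_x&=w/Z&&(|x|\le S),\\ \theta(x)&=\Big(1-\frac{|x|-d}R\Big)_+,&g_x&=\frac{Z_0^2\theta(x)^2}{ZI^2}\,1_{\{|k|\le T\}}&&(|x|>S).\end{aligned}$$
In the first condition, the levels $|x|\le S$ contribute at most $\mu_0(n)/Z$. A level $|x|>S$ contributes only if $|n-x|\le T$, and then
$$Zg_x(n-x)\le h(n)(|x|-d)^2/s^2.$$
By Eq. (7), these levels contribute at most $h(n)/Z$ in total. The second condition holds with $1-\eta=\sqrt{Z_0/Z}$, so $\eta=o(\epsilon)$.

Equation (7) also gives $\sum\nu(1-\theta)^2\le s^2/R^2=\epsilon^2$ and $\nu(\theta<1)=O(\epsilon^2\ell^4)$. The error is therefore at most $(1+o(1))\epsilon$.

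For $d=1$ the integral in Eq. (12) is $2/3$, and the bracket is at most $3\sigma^2/(1-\gamma)$. Note that $3\sigma^2=(3/4\pi^2\epsilon^2)^{1/3}s^2$. Restricting $\mu$ to a large finite interval, renormalizing and shifting gives an oscillator state, with arbitrarily small changes in error and variance. We run the construction with $(1-\gamma)\epsilon$ in place of $\epsilon$ and let $\gamma\to0$. This proves Eq. (2). ∎

***Conclusion and Discussions.***— We have determined how far the worst-case cost in Ref. [1] can be reduced by changing the reference. For integer spectra and small error, the overhead falls from order $\epsilon^{-2}/\ln(1/\epsilon)$ to order $\epsilon^{-2/3}$, and no further. The reference that achieves this has a narrow core and inverse-square tails, far from the Gaussian profile of i.i.d. states. The targets that force the lower bound have a small amplitude on one distant level.

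Several questions remain. We have not determined the constant for $d\ge3$, and Theorem 5 treats only pure states. For non-Abelian groups we have excluded zero error but have not found the overhead. The circuit complexity of the optimal conversions is also open.

---

# Supplemental Material

We prove Lemmas 6–9, then the remaining results of the main text, and finally the comparison with entanglement.

## Proof of Lemma 6

Write $|\xi\rangle=\sum_na(n)|\xi_n\rangle$ with normalized energy eigenvectors $|\xi_n\rangle$. Put $t(n)=\langle x|\mathcal E(|\xi_n\rangle\langle\xi_n|)|x\rangle\le1$. Covariance gives
$$\rho_{x0}=\sum_ka(k)a(k+x)\langle x|\mathcal E(|\xi_{k+x}\rangle\langle\xi_k|)|0\rangle,\qquad\rho_{xx}=\sum_na(n)^2t(n).$$
By the Cauchy–Schwarz inequality in a Kraus representation, each matrix element in the first sum has modulus at most $\sqrt{t(k+x)}$. We bound it by 1 for $k\in K$. The remaining terms sum to at most $\sqrt{p_\xi(K^c)\rho_{xx}}$, again by Cauchy–Schwarz. ∎

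## Proof of Lemma 7

Scale down each $g_x$ with $\nu(x)>0$ so that the second condition is an equality. Define
$$M_k=\sum_x\sqrt{\nu(x)g_x(k)/\mu(k+x)}\,|x\rangle\langle k+x|,$$
omitting terms with $\mu(k+x)=0$. The first condition gives $\sum_kM_k^\dagger M_k\le1$.

Put $|v_k\rangle=M_k|\sqrt\mu\rangle$ and $|v\rangle=\sum_ku(k)|v_k\rangle$, so that $v=(1-\eta)\theta\sqrt\nu$. Since $\|u\|=1$, the output dominates $\sum_k|v_k\rangle\langle v_k|\ge|v\rangle\langle v|$. Its distance from $|\sqrt\nu\rangle$ is thus at most $\|v-\sqrt\nu\|+\frac12(1-\|v\|^2)$. The first term is at most $\|(1-\theta)\sqrt\nu\|+\eta$. The second is at most $\eta+\frac12\nu(\theta<1)$. ∎

## Proof of Lemma 8

Write $r_xg(y)=g(y+x)-g(y)-x\cdot\nabla g(y)$. We first show that
$$|\nabla E|\le c_1E/L,\qquad|r_xE|\le c_2|x|^2E/L^2\quad(|x|\le2S).\tag{S1}$$
Differentiation gives the first bound, and also $\|\nabla^2E\|\le CE/L^2$. From $1+|y|^2\le2(1+|x|^2)(1+|y+x|^2)$ we get
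$$E(y)E(x)/8\le E(y+x)\le8E(y)/E(x).\tag{S2}$$
For $|x|\le L$, Taylor's theorem now gives the second bound in Eq. (S1). For $L<|x|\le2S$, we bound the three terms of $r_xE$ separately, using $1/E(x)\le50|x|^2/L^2$.

When $d=1$ and $S=\infty$, we can take $c_1=c_2=1$. Indeed, scale to $L=1$. Then $E(y)=\mathrm{Im}\,(y-i)^{-1}$, so $|E'|\le E$ and
$$|r_xE(y)|\le\frac{x^2}{|y-i|^2|y+x-i|}\le x^2E(y).$$

Let $g\in\mathcal B$ and $A=g/E$. Since $1/E$ is a polynomial, the bounded function $A$ also has Fourier support in $|t|\le1/L$. Bernstein's inequality [21] states that the $j$th derivative of such a function along a unit vector is bounded by $L^{-j}\sup|A|$. We have the identity
$$r_xg(y)=E(y)\,r_xA(y)+[A(y+x)-A(y)]\,x\cdot\nabla E(y)+A(y+x)\,r_xE(y).$$
It gives $|r_xg|\le C_0|x|^2L^{-2}\|g\|_EE$ with $C_0=\frac12+c_1+c_2$.

Since $P$ has mean zero, $P*g-g=\int r_{-x}g\,dP(x)$. Convolution does not enlarge the Fourier support. So $g\mapsto P*g-g$ acts on $\mathcal B$ with norm at most $\kappa$, and the Neumann series gives $w$.

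Finally, take a Schwartz probability density $\psi$ with Fourier support in the unit ball. By Eq. (S2) and $1/E(x)\le(1+|x|^2/L^2)^3$, the convolution of $E$ with $L^{-d}\psi(\cdot/L)$ lies between $cE$ and $CE$. A constant multiple of it serves as $\tilde E$. ∎

## Proof of Lemma 9

We construct a real Schwartz function $f$ with Fourier support in $|t|\le1/(2L)$. By Poisson summation, the sums of $f$, $f^2$ and $|y|^2f^2$ over any translate of $\mathbb Z^d$ equal their integrals.

*The case $d=1$.* The ratio $(\int\varphi)^2/(\|\varphi\|_2\|y\varphi\|_2)$ is invariant under dilation. It equals $2\pi$ at $\varphi=(1+y^2)^{-1}$, and it is continuous there in the $H^1$ norm of $\hat\varphi$. Approximate $\hat\varphi$ by a real even function in $C_c^\infty$, then dilate and normalize. We obtain a real Schwartz function $\varphi$ with Fourier support in $[-\frac12,\frac12]$ and
$$\|\varphi\|_2=1,\qquad\Big(\int\varphi\Big)^2>(1-\gamma)2\pi\|y\varphi\|_2.$$
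Put $L=\sigma/\|y\varphi\|_2$ and $f(y)=L^{-1/2}\varphi(y/L)$. Rapid decay gives $f^2\le CE/L$. It also shows that $\sum_{|k|>T}|f(k+z)|=o(\sqrt L)$, since $T/L\to\infty$. All the claims follow.

*The case $d=2$.* Take a smooth $b:[0,\infty)\to[0,1]$ that equals 1 near zero and vanishes beyond $1/2$. Define $\varphi$ by $\hat\varphi(t)=b(|t|)$, where $\hat\varphi(t)=\int\varphi(y)e^{-it\cdot y}dy$. With $N=\epsilon^{-1/2}\ell^{-4}$, put
$$f_0(y)=L\int_1^N(rL)^{-2}\varphi\Big(\frac y{rL}\Big)\frac{dr}r,\qquad\hat f_0(t)=L\int_1^Nb(rL|t|)\frac{dr}r.$$
Then $\int f_0=L\ln N$. The integral $\int f_0^2$ does not depend on $L$. It increases with $N$ to a finite limit $c_0>0$, by Plancherel's theorem and $\int_1^\infty b(r|t|)\,dr/r\le\ln_+(1/|t|)$.

The radial derivative of $\hat f_0$ is $L[b(NL|t|)-b(L|t|)]/|t|$. Hence
$$\int|y|^2f_0^2=\frac{L^2}{2\pi}(\ln N+O(1)).$$
Choose $L^2=2\pi c_0\sigma^2/\ln N$ and $f=f_0/\|f_0\|_2$. The second moment of $f^2$ is then $(1+o(1))\sigma^2$, and
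$$\Big(\int f\Big)^2=(1+o(1))2\pi\sigma^2\ln N=(1+o(1))\pi\sigma^2\ell.$$

Since $NL=o(T)$, the bound $|\varphi(y)|\le C(1+|y|)^{-3}$ gives $\sum_{|k|>T}|f_0(k+z)|=o(L\ln N)$. For $1\le r\le N$ it also gives
$$|\varphi(y/rL)|\le Cr(1+|y|/L)^{-1}(1+|y|/S)^{-2}.$$
Integrating over $r$ yields $f^2\le CE/L^2$. ∎

## Proof of Corollary 2

Suppose that $\mathcal F(\omega_n)\le Cn$ for large $n$. Theorem 1 is uniform in $F$. So for each $j$ there is $\epsilon_j>0$ such that, for every large $m$, some pure state of QFI $m$ cannot be prepared from $\omega_{jm}$ with error $\epsilon_j$. Partition the positive integers into infinite sets $A_1,A_2,\dots$, and take this state as $\psi_m$ for large $m\in A_j$. Take energy eigenstates for the remaining $m$. The conversion fails for every $j$.

For the second claim, put $\epsilon_n=(n/b_n)^{3/2}$. The constant in Eq. (2) is less than 1. Hence, for large $n$, there is an $(n,\epsilon_n)$-universal state $\omega_n$ with QFI at most $b_n$. If $\mathcal F(\rho_m)\le jm$, then $\omega_{jm}$ prepares $\rho_m$ with error $\epsilon_{jm}\to0$. ∎

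## Proof of Theorem 3

We use a consequence of Lemma 7 that also serves for Theorem 5. Distant levels are served first, and the rest of the reference goes to the nearby levels.

**Lemma 10.** *Let $a=\sqrt\mu$ and $\sum_x\nu(x)|x|^2\le V$. Assume the following.*

*(a) $\|a(\cdot+x)-a\|\le|x|/L$ for $|x|\le L/2$.*

*(b) For each $x$ with $L/2<|x|\le R'$ there is a finite set $K_x$ such that $c_x=(\sum_{k\in K_x}a(k))^{-2}$ obeys*
$$c_x|K_x|\le\eta|x|^2/V,\qquad c_x\le\mu(k+x)|x|^2/V\quad(k\in K_x).$$

*Then $|\sqrt\mu\rangle$ is convertible to $|\sqrt\nu\rangle$ with error at most $\sqrt\delta+\delta+C(\eta+V/L^2)$, where $\delta=\nu(|x|>R')$.*

*Proof.* For the levels in (b), put $g_x=c_x1_{K_x}$ and let $e(n)=\sum_x\nu(x)g_x(n-x)$, summed over these levels. Then $e\le\mu$ and $\sum_ne(n)\le\eta$. So $a'=\sqrt{\mu-e}$ satisfies $\|a'\|^2\ge1-\eta$ and $\|a-a'\|^2\le\eta$.

For $|x|\le L/2$, put $y=|x|^2/L^2$ and
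$$g_x(k)=\frac{1+4y}{1+4V/L^2}\,a'(k+x)^2.$$
Set all other $g_x$ to zero. The first condition of Lemma 7 holds.

Take $u=a$. The overlap $\sum_ku\sqrt{g_x}$ equals 1 for the levels in (b). For $|x|\le L/2$,
$$\langle a,a'(\cdot+x)\rangle=\tfrac12\big(1+\|a'\|^2-\|a-a'(\cdot+x)\|^2\big)\ge1-y-\tfrac32\eta.$$
Since $(1+4y)(1-y)^2\ge1$ on $[0,1/4]$, the overlap is at least $1-3\eta-2V/L^2$. Apply Lemma 7 with $\theta=1_{\{|x|\le R'\}}$. ∎

*Upper bound.* Let $\mu=\mathrm P_\lambda$ with $\lambda=R^2/(8(1-\gamma)\ell)$, and let $L=\sqrt\lambda$ and $R'=R+1$. Condition (a) follows by the triangle inequality from
$$\|a(\cdot-1)-a\|^2=\sum_n\mathrm P_\lambda(n)\big(1-\sqrt{n/\lambda}\big)^2\le\sum_n\mathrm P_\lambda(n)(1-n/\lambda)^2=1/\lambda.$$

Take $K_x=\{k:|k+x/2-\lambda|\le\sqrt\lambda\}$. For $k\in K_x$, both $k$ and $k+x$ lie within $R'/2+\sqrt\lambda\le\lambda^{2/3}$ of $\lambda$. In this range Stirling's formula gives
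$$\mathrm P_\lambda(n)\ge c\lambda^{-1/2}e^{-(n-\lambda)^2/2\lambda}\ge\beta\lambda^{-1/2},\qquad\beta=\epsilon^{1-\gamma+o(1)}.$$
Hence $c_x|K_x|\le C/\beta$ and $c_x/\mu(k+x)\le C/\beta^2$. Since $x^2/V\ge\lambda/(4V)=\epsilon^{-2+o(1)}$, condition (b) holds with $\eta=\epsilon^{1+\gamma/2}$.

Equation (7) gives $\delta\le\epsilon^2$, and $V/L^2=O(\epsilon^2\ell)$. The error is at most $(1+o(1))\epsilon$. Rescaling $\epsilon$ and letting $\gamma\to0$ gives the upper bound, by Eq. (1).

*Lower bound.* Let $x=\lfloor(1-1/\ell)R\rfloor$ and $t=4\ell/x$. Suppose that $\xi\succ_\epsilon\phi_x$ with $\xi$ pure. Equation (8), Lemma 6 with $K=\mathbb Z$, and the Cauchy–Schwarz inequality give
$$\epsilon/\ell\le\sum_ka(k)a(k+x)\le e^{-tx/2}\sqrt{\langle e^{tH}\rangle_\xi\langle e^{-tH}\rangle_\xi}.$$
The logarithm of the square root is therefore at least $\ell-\ln\ell$. For $\chi_\lambda$ it equals $\lambda(\cosh t-1)$. For $n$ coherence bits it equals $n\ln\cosh(t/2)$. Since $t\to0$, both $4\lambda$ and $n$ are at least $(1-o(1))8\ell/t^2=(1-o(1))F/(8\epsilon^2\ell)$. ∎

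## Proof of Theorem 4

*(i)* Read Eq. (4) as a function on $\mathbb R$. Its Fourier transform is
$$\frac{e^{-L|t|}\cosh1-\frac12\big(e^{-|Lt-1|}+e^{-|Lt+1|}\big)}{\sinh1}=\frac{\sinh\big((1-L|t|)_+\big)}{\sinh1}.$$
So $p_\Omega\in\mathcal B$ with $S=\infty$, and Poisson summation shows that it is normalized on $\mathbb Z$.

First let $\rho$ be a truncated target with optimal decomposition $\sum_iq_i\phi_i$. Let $z_i$ be the mean energy of $\phi_i$, and let $P$ be the mixture of the centered energy distributions. Its variance is at most $F/4$, so Lemma 8 applies with $\kappa\le5/32$. We get $p_\Omega=P*w$, and $w\ge0$ because
$$\tfrac5{27}(\cosh1+1)<\cosh1-1.$$
On the integers this reads
$$p_\Omega(n)=\sum_{i}\sum_{k\in\mathbb Z}q_i\,w(k+z_i)\,p_{\phi_i}(n-k).$$
The function $w$ is continuous, is $O(y^{-2})$, and has Fourier support inside $(-2\pi,2\pi)$. Hence $\sum_kw(k+z_i)=\int w=1$. Equation (6) now gives $\Omega\succ\rho$.

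For a general target, take truncations $\rho_N\to\rho$ and covariant channels with $\mathcal E_N(\Omega)=\rho_N$. Along a subsequence, all their matrix elements converge. The limit is a covariant, completely positive, trace-nonincreasing map that sends $\Omega$ to $\rho$. We complete it to a channel with an energy eigenstate.

*(ii)* If a channel maps $\omega$ to a pure state, it maps every eigenvector $\xi$ of $\omega$ with positive eigenvalue to that state. Fix such a $\xi$. By the covariant Stinespring theorem [22], a channel covariant under a compact group has a Stinespring isometry that intertwines the input representation with the tensor product of the output representation and an ancillary one. This isometry maps $\xi$ to $\phi_x\otimes\eta_x$ for some pure state $\eta_x$. Therefore
$$p_\xi=(1-\alpha)p_{\eta_x}+\alpha\,p_{\eta_x}(\cdot-x).$$
Fix $y$ with $p_\xi(y)>0$. Then $p_{\eta_x}(y)\ge p_\xi(y)-\alpha$, and so $p_\xi(y+x)\ge\alpha(p_\xi(y)-\alpha)$. Since $\alpha\sim s^2/x^2$ as $|x|\to\infty$, the claim follows.

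*(iii)* Either $G$ has rank at least two, or it is $SU(2)$ or $SO(3)$.

In the first case, label vectors by the weights of a maximal torus. For each nonzero weight $x$, let $v_x$ be a unit vector of weight $x$ in the irreducible representation for which $x$ is extremal. In the second case, label vectors by the pair (spin, magnetic number), and let $v_x=|j,m\rangle$ for $x=(j,m)$ with integer $j\ge1$.

In both cases the Casimir operator has value at most $C|x|^2$ on $v_x$, and $\sum_x|x|^{-2}=\infty$. Let $|0\rangle$ be an invariant vector. The target $\sqrt{1-\alpha}|0\rangle+\sqrt\alpha|v_x\rangle$ with $\alpha=c/|x|^2$ has QFI at most $F$ for small $c$.

Suppose that a state prepares all these targets exactly, and choose $\xi$ and $\eta_x$ as in (ii). Let $Q$ denote the distribution of labels, which intertwining isometries preserve. Then
$$Q_\xi=(1-\alpha)Q_{\eta_x}+\alpha\,Q_{v_x\otimes\eta_x}.$$
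Choose $r$ with $Q_\xi(|y|\le r)\ge3/4$. For large $|x|$ we have $Q_{\eta_x}(|y|\le r)\ge1/2$. Weights add, and spins obey the triangle rule. Hence $Q_{v_x\otimes\eta_x}(|y-x|\le2r)\ge1/2$, and
$$Q_\xi(|y-x|\le2r)\ge c/(2|x|^2).$$
Summed over $x$, the left side is finite and the right side diverges. This is a contradiction. ∎

## Proof of Theorem 5

Equations (9) and (11) hold in every dimension for a pure reference $\xi$, with $\Gamma=\Gamma_\xi$.

*The case $d=2$.* For the lower bound we may assume $W\le s^2/(\epsilon\sqrt\ell)$, so that $\zeta=o(1)$. Since $\int_{|y|\le1}(1-|y|)^2dy=\pi/6$, Eq. (11) gives
$$\|\Gamma\|_X^2\ge\big(\pi/6-\pi\gamma^2-o(1)\big)s^2R^2.$$
In Eq. (9), take $\tau^2=s^2/(\epsilon\ell)$. Then $\sum_K(\tau^2+|k-z|^2)^{-1}=(1+o(1))\pi\ell$, and $(W-\sigma^2)(\tau^2+\sigma^2)\le(W+\tau^2)^2/4$. It follows that
$$(W+\tau^2)^2\ge\big[(1-\gamma)^2(1-6\gamma^2)-o(1)\big]\frac{2s^4}{3\epsilon^2\ell}.$$
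The term $\tau^2$ is negligible, which proves the lower bound.

For the upper bound, use the construction in the main text. The bracket in Eq. (12) is at most $2\sigma^2/(1-\gamma)$, and $2\sigma^2=s^2\sqrt{2/(3\epsilon^2\ell)}$.

*Lower bound for $d\ge3$.* Take $\gamma=1/4$. If $\zeta\ge1/4$, then $W\ge cs^2/\epsilon$. Otherwise Eq. (11) gives $\|\Gamma\|_X^2\ge cs^2R^d$. Equation (9) with $\tau=1$ gives $\|\Gamma\|_X^2\le CW(1+W)R^{d-2}$. Again $W\ge csR=cs^2/\epsilon$.

*Upper bound for $d\ge3$.* Let $L=s/\sqrt\epsilon$ and $r_j=2^jL$. Let $J$ be the largest integer with $4^J\le c_*/\epsilon$, for a small constant $c_*$. Put
$$y_j=2^{-(J-j)/d},\quad q_j=4^{-j}y_j\quad(1\le j\le J),\qquad y_0=q_0=1-\sum_{j\ge1}q_j\ge2/3.$$
Take $\mu=\sum_jq_j\Lambda_j$, where the distribution $\Lambda_j(n)$ is proportional to $e^{-|n|/r_j}$. Its second moment is at most $CL^2\sum_jy_j\le Cs^2/\epsilon$.

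We verify Lemma 10 with $R'=r_J$. Condition (a) holds because $\ln\mu$ is Lipschitz with constant $1/L$.

For (b), let $r_i/2<|x|\le r_i$. Put $t=\min\{i,\lceil(J-i)/d\rceil\}$, $j=i-t$ and $K_x=\{|k|\le r_j\}$. On $K_x$ we have $\mu(k)\ge cq_jr_j^{-d}$ and $\mu(k+x)\ge cq_ir_i^{-d}$. Thus $c_x\le C/(q_jr_j^d)$. Using $|x|^2/V\ge c4^i/\epsilon$, we get
$$\frac{Vc_x|K_x|}{|x|^2}\le\frac{C\epsilon}{4^ty_j},\qquad\frac{Vc_x}{|x|^2\mu(k+x)}\le\frac{C\epsilon\,4^j2^{td}}{y_iy_j}.$$

If $j=0$, then $y_j\ge2/3$. Otherwise $t\ge(J-i)/d$, and so $4^ty_j\ge1$. The first ratio is therefore at most $\eta=C\epsilon$.

For the second ratio, use $y_iy_j\ge\frac49\,2^{-(J-j)}$ and $2^{td}\le2^d\,2^{J-j}$. It is at most $C\epsilon4^J\le Cc_*$, which is at most 1 for small $c_*$.

Finally, $V/L^2=O(\epsilon)$ and $\delta\le V/r_J^2=O(\epsilon^2)$. The error is $O(\epsilon)$, and rescaling $\epsilon$ by a constant completes the proof. ∎

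## Comparison with entanglement theory

**Proposition 11.** *For $B\ge1$ and $\epsilon\le1/2$, there is a bipartite pure state of entanglement entropy $O(B\ln(1/\epsilon))$ that is convertible by LOCC, with error $\epsilon$, to every finite-dimensional pure state of entanglement entropy at most $B$ bits.*

*Proof.* Let $D_i=2^{2^i\lceil B\rceil}$ and $N=\lceil\log_2\epsilon^{-2}\rceil$. The ordered Schmidt probabilities of a target obey $\lambda_j\le1/j$. Hence $\sum_j\lambda_j\log_2j\le B$, and the mass beyond $D_i$ is at most $2^{-i}$. Cutting at $D_N$ and renormalizing causes error at most $\epsilon$ and preserves these tail bounds.

For the reference, mix the uniform distributions on $\{1,\dots,2D_{i+2}\}$ for $0\le i\le N$, with weights whose sum from $i$ onward is $2^{-i}$. Its entropy is $O(NB)$.

For $k\le D_1$, the first $k$ entries of the reference sum to at most $k/(2D_1)$, and those of the target sum to at least this value. For $D_i\le k\le D_{i+1}$ with $1\le i<N$, the reference has mass at least $2^{-i}$ beyond $k$. So the cut target majorizes the reference, and Nielsen's theorem [23] gives the conversion. ∎
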